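\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{One Time-Invariant Controller Replaces Slow Gain Scheduling for Generic Families of $2\times2$ Linear Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gain scheduling stabilizes a hyperbolic Partial Differential Equation (PDE) with slowly varying couplings by measuring the couplings and updating the backstepping gains. We show that generically neither operation is needed. We consider $2\times2$ systems with known time-independent speeds, known dissipative boundary reflections, and a nonzero reflection at the unactuated end. For an open and dense set of compact families of $\mathcal C^1$ couplings, of any size, one stable, finite-dimensional, linear time-invariant controller stabilizes the whole family and all sufficiently slow motions within it. Its sensors can be placed in any prescribed subinterval, and it achieves any decay rate below that of the backstepping target system. For a family that is affine in one parameter, it is enough that the product of the two couplings depends on the parameter at one point of that subinterval. Among real-analytic one-parameter affine families, we determine exactly those for which every bounded parameter range admits one finite-dimensional time-invariant controller. The main tool is a general theorem that converts a continuous stabilizing gain schedule into a fixed filter under a unique continuation condition. The results are qualitative: the controller order and the admissible rate of variation are not estimated.
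\end{abstract}

\section{Introduction}
Hyperbolic Partial Differential Equations (PDEs) with one actuated boundary describe flows in channels, pipes and roads~\cite{BC}. For $2\times2$ linear systems, backstepping provides a stabilizing feedback whose gains are computed from the in-domain couplings~\cite{VKC,CVKB}. When the couplings depend on time and are known in advance, time-dependent kernels still give finite-time stabilization~\cite{CHOS}.

Event-triggered gain scheduling avoids time-dependent kernels. It freezes the measured coefficients at triggering times and solves the static kernel equations again~\cite{KEK,AE}. Zhang, Auriol, Espitia and Yu~\cite{ZAEY} accelerate this step with a neural operator, building on~\cite{WDK}. Their stability theorem concerns couplings that move sufficiently slowly within a compact family. The scheme needs the current coupling profiles, the full state, a trained operator and a triggering mechanism.

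This line of work aims to make gain updates cheap. A prior question is whether the gains have to be updated at all. The available evidence suggests that they do. The robustness results we know for a fixed backstepping controller require a small mismatch between plant and model~\cite{AD,MBA,ZCYL}. An unstable plant with an input delay has a finite gain margin under linear time-invariant (LTI) control, by the conformal mapping argument of~\cite{KT}, and transport creates such a delay. For finite-dimensional plants, generic simultaneous stabilization is known for finite families whose size is limited by the numbers of inputs and outputs~\cite{VV,GB}. Large continua of plants are usually handled by adaptive~\cite{AA} or periodic~\cite{Miller} controllers.

We prove that the generic answer is nevertheless negative. The mechanism is visible in the system $u_t+u_x=\theta v$, $v_t-v_x=\theta u$. The operator $\mathcal D(u,v)=(v_t-v_x,\,u_t+u_x)$ does not contain $\theta$, but it multiplies every solution by $\theta$. Since the input does not appear inside the domain, $\mathcal D$ can be iterated. A fixed linear filter of interior measurements can therefore apply any polynomial in the unknown parameter to a smoothed state, and polynomials approximate any continuous gain schedule.

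Several ingredients have precedents. Miller~\cite{Miller} approximates an ideal control law by a polynomial in the parameters and evaluates it by periodic probing. Our controller is time-invariant and does not probe. Our dual condition concerns superpositions of solutions with different parameters, as in averaged observability~\cite{Zuazua,LZ}. Building stable controllers from logarithms is a device of strong stabilization~\cite{GP}. Our criterion for several parameters is related to true roughness~\cite{FS}.

\textbf{Contributions.}
The results on $2\times2$ systems assume known time-independent speeds and known boundary coefficients with $q\ne0$ and $|\rho q|<1$.
\begin{itemize}
\item For a general class of linear infinite-dimensional systems, a continuous stabilizing gain schedule can be replaced by one stable finite-dimensional LTI controller, provided the sensors separate superpositions of trajectories (Theorem~\ref{thm:abstract}).
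\item We give two explicit conditions for this separation in affine families of $2\times2$ systems (Theorem~\ref{thm:affine}). Either one gives an arbitrarily large parametric stability margin, with sensors in an arbitrarily short interval, for sufficiently slow variation.
\item Every finite-dimensional affine family of $\mathcal C^1$ couplings satisfies one of these conditions almost surely after an arbitrarily small random perturbation. The conclusion also holds for an open and dense set of general compact families (Theorem~\ref{thm:generic}).
\item Exceptional families exist (Theorem~\ref{thm:obstruction}). We identify all of them among real-analytic affine families with one parameter (Corollary~\ref{cor:analytic}).
\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:abstract} proves the general theorem. Section~\ref{sec:hyp} applies it to hyperbolic systems and proves the obstruction. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

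\textbf{Notation.}
We write $\|\cdot\|$ and $\inner{\cdot}{\cdot}$ for Hilbert norms and inner products, and $|\cdot|$ for Euclidean and induced matrix norms. For $\sigma=(\sigma^+,\sigma^-)$, $\|\sigma\|_\infty$ is the larger of the two supremum norms. Signals are extended by zero to negative times, $*$ is convolution in time, and $\delta$ is its identity element.

\section{Problem formulation}\label{sec:problem}
For $t\ge0$ and $x\in[0,1]$, the plant is
\begin{align}
\partial_tu+\lambda(x)\partial_xu&=\sigma^+(t,x)v,\label{eq:sys1}\\
\partial_tv-\mu(x)\partial_xv&=\sigma^-(t,x)u,\label{eq:sys2}\\
u(t,0)&=qv(t,0),\label{eq:sys3}\\
v(t,1)&=\rho u(t,1)+U(t).\label{eq:sys4}
\end{align}
As in~\cite{ZAEY}, the speeds $\lambda,\mu\in\mathcal C^1([0,1])$ are positive, $q\ne0$, and $|\rho q|<1$. These data are known and fixed throughout. The state is $w=(u,v)\in H:=L^2(0,1)^2$. Put
\begin{equation*}
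\phi_1(x)=\int_0^x\frac{d\xi}{\lambda(\xi)},\qquad
\phi_2(x)=\int_0^x\frac{d\xi}{\mu(\xi)},\qquad
T=\phi_1(1)+\phi_2(1),\qquad
\kappa_*=\frac1T\ln\frac1{|\rho q|}\in(0,\infty].
\end{equation*}

An \emph{LTI controller} is a system
\begin{equation}\label{eq:controller}
\dot z=A_cz+B_cy,\qquad U=C_cz+D_cy+\rho_cu(t,1),\qquad y_i=\inner{c_i}{w},\quad 1\le i\le N,
\end{equation}
with $z\in\R^n$, constant real matrices, $\rho_c\in\R$, and fixed sensor shapes $c_i\in H$. Every backstepping law with a fixed kernel has this form. Given a nonempty open interval $I\subset(0,1)$, we call \eqref{eq:controller} a \emph{stable filter on $I$} if $A_c$ is Hurwitz, $D_c=0$, $\rho_c=0$, and $c_i\in\mathcal C_c^\infty(I)^2$.

For time-independent couplings, the closed loop generates a strongly continuous semigroup on $H\times\R^n$. The couplings enter as a bounded perturbation of norm at most $\|\sigma\|_\infty$. Hence the closed loop has a unique mild solution for every bounded continuous $\sigma(t,x)$.

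Let $\mathcal S\subset\mathcal C^1([0,1])^2$ be compact. The designer knows $\mathcal S$, but the couplings are never measured.

\begin{assum}\label{assum:slow}
The function $\sigma$ is continuous and, for all $t,s\ge0$,
\begin{equation*}
\min_{\bar\sigma\in\mathcal S}\|\sigma(t,\cdot)-\bar\sigma\|_\infty\le l_\sigma,\qquad
\|\sigma(t,\cdot)-\sigma(s,\cdot)\|_\infty\le l_\sigma|t-s|.
\end{equation*}
\end{assum}

\begin{defn}\label{def:stab}
An LTI controller \emph{stabilizes $\mathcal S$ at rate $\kappa>0$} if there are $l_\sigma>0$ and $M>0$ such that
\begin{equation*}
\|(w(t),z(t))\|\le M\e^{-\kappa t}\|(w(0),z(0))\|,\qquad t\ge0,
\end{equation*}
for every initial condition and every $\sigma$ satisfying Assumption~\ref{assum:slow}. It \emph{stabilizes $\mathcal S$} if this holds for some $\kappa>0$.
\end{defn}

Our objective is to find the families $\mathcal S$ that admit such a controller, with no restriction on their diameter.

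\section{Preliminaries on frozen plants and slow variation}\label{sec:prelim}
\subsection{The backstepping schedule}
For time-independent $\sigma$, the backstepping law is $U=K_\sigma w$, where
\begin{equation}\label{eq:backstepping}
K_\sigma w=\int_0^1\big(\rho K^{uu}-K^{vu}\big)(1,\xi)u(\xi)\,d\xi+\int_0^1\big(\rho K^{uv}-K^{vv}\big)(1,\xi)v(\xi)\,d\xi
\end{equation}
and $K^{\cdot\cdot}$ are the kernels of the Volterra transformation in \cite[Section~III]{ZAEY}.

\begin{prop}[\cite{VKC,CVKB,WDK}]\label{prop:bs}
The map $\sigma\mapsto K_\sigma$ is continuous from $\mathcal C^1([0,1])^2$ to $\mathcal L(H,\R)$. For every compact $\mathcal S$ and every $\kappa_0\in(0,\kappa_*)$, there is $M_0$ such that the frozen closed loops with $\sigma\in\mathcal S$ satisfy $\|w(t)\|\le M_0\e^{-\kappa_0t}\|w(0)\|$.
\end{prop}

Indeed, the successive approximations of the direct and inverse kernels are continuous in $\sigma$ and converge uniformly on bounded sets of couplings. The target system consists of two uncoupled transport equations, and its state is multiplied by $\rho q$ after each time $T$.

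\subsection{From frozen to slowly varying couplings}
\begin{lem}\label{lem:slow}
Suppose that, with one LTI controller, the frozen closed-loop semigroups for $\sigma\in\mathcal S$ are all bounded by $M\e^{-\kappa_1t}$. Then this controller stabilizes $\mathcal S$ at every rate $\kappa\in(0,\kappa_1)$.
\end{lem}
\begin{pf}
Let $\gamma=(\kappa_1-\kappa)/2$. Choose $L>0$ with $M\le\e^{\gamma L}$, and then $l_\sigma>0$ with $Ml_\sigma(1+L)\le\gamma$. On each interval $[jL,(j+1)L]$, the couplings stay within $l_\sigma(1+L)$ of one element of $\mathcal S$. By Gronwall's inequality, the evolution from $jL$ to $jL+t$ has norm at most $M\e^{-(\kappa_1-\gamma)t}$ for $t\le L$. At $t=L$ this is at most $\e^{-\kappa L}$. Iteration gives the claim.
\end{pf}

\subsection{Uniqueness in the spatial direction}
\begin{lem}\label{lem:side}
Let $\Gamma(x)$ be a diagonal invertible matrix of class $\mathcal C^1$, let $\Sigma(x)$ be a continuous matrix, and let $\Delta=\max_x|\Gamma(x)^{-1}|$ and $h>2\Delta$. Suppose that $w\in\mathcal C([0,h];L^2)$ solves $\partial_tw+\Gamma\partial_xw=\Sigma w$ in distributions on $(0,h)\times(0,1)$. If $w=0$ on $(0,h)\times I'$ for a nonempty open interval $I'$, then $w(t)=0$ for $t\in[\Delta,h-\Delta]$.
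\end{lem}
\begin{pf}
Convolve $w$ in time with a mollifier supported in $(-\eta,\eta)$. The result $w^\eta$ is a $\mathcal C^1$ solution, and
\begin{equation*}
\partial_x|w^\eta|^2=-\partial_t\big(w^\eta\cdot\Gamma^{-1}w^\eta\big)+2w^\eta\cdot\Gamma^{-1}\Sigma w^\eta .
\end{equation*}
Fix $x_0\in I'$. Let $\mathcal E(x)$ be the integral of $|w^\eta(t,x)|^2$ over $2\eta+\Delta|x-x_0|\le t\le h-2\eta-\Delta|x-x_0|$. Since $|\Gamma^{-1}|\le\Delta$, the moving endpoints absorb the boundary terms. Thus $\mathcal E'\le C\mathcal E$ for $x>x_0$ and $-\mathcal E'\le C\mathcal E$ for $x<x_0$. As $\mathcal E(x_0)=0$, we get $\mathcal E\equiv0$. Let $\eta\to0$.
\end{pf}

\section{Time-invariant realization of a gain schedule}\label{sec:abstract}
\subsection{Setting and separation condition}
In this section $H$ and $Y$ are arbitrary real separable Hilbert spaces, and $\Theta$ is a compact metric space. Consider
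\begin{equation}\label{eq:abstract}
\dot w=(A+E_\theta)w+BU,\qquad U(t)\in\R^p,\quad\theta\in\Theta .
\end{equation}
The operator $A$ generates a strongly continuous semigroup on $H$. The map $\theta\mapsto E_\theta\in\mathcal L(H)$ is norm continuous. The control operator $B$ may be unbounded, and is injective and $L^2$-admissible~\cite{TW}. Sensors act on $\mathcal Ow$, where $\mathcal O\in\mathcal L(H,Y)$, and their shapes are taken from a dense subspace $Y_0\subset Y$.

System \eqref{eq:sys1}--\eqref{eq:sys4} has this form. There, $A$ is the transport operator with its boundary reflections, and $E_\theta$ is multiplication by the coupling matrix. We take for $\mathcal O$ the restriction to $I$, with $Y_0=\mathcal C_c^\infty(I)^2$.

For $h>0$, let $Z_h=H\times L^2(0,h;\R^p)$. For $\zeta=(w(0),U)\in Z_h$, let $w_{\theta,\zeta}\in\mathcal C([0,h];H)$ be the solution of \eqref{eq:abstract}. By admissibility and Gronwall's inequality, the map $\zeta\mapsto w_{\theta,\zeta}$ is bounded and depends on $\theta$ continuously in operator norm.

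\begin{assum}[Schedule]\label{assum:schedule}
There are a continuous map $\theta\mapsto K_\theta\in\mathcal L(H,\R^p)$ and constants $M_0,\kappa_0>0$ such that the solutions with $U=K_\theta w$ satisfy $\|w(t)\|\le M_0\e^{-\kappa_0t}\|w(0)\|$ for all $\theta\in\Theta$.
\end{assum}

\begin{assum}[Separation]\label{assum:sep}
There is $\Delta>0$ with the following property. Let $h>2\Delta$, let $m$ be a finite positive Borel measure on $\Theta$, let $\theta\mapsto\zeta_\theta\in Z_h$ be bounded and Borel, and write $w_\theta=w_{\theta,\zeta_\theta}$. If
\begin{equation}\label{eq:superposition}
\int_\Theta\mathcal Ow_\theta(t)\,m(d\theta)=0,\qquad 0\le t\le h,
\end{equation}
then $w_\theta=0$ on $[\Delta,h-\Delta]$ for $m$-almost every $\theta$.
\end{assum}

In words, trajectories of different plants cannot cancel at the sensors, even when each has its own input. Both assumptions are in force for the rest of this section.

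\subsection{A delayed form of the schedule}
Assumption~\ref{assum:sep} gives no information about the last $\Delta$ units of time. We therefore rewrite the scheduled law so that it uses only older data. A predictor is not enough, because it weights the most recent inputs by a kernel that depends on $\theta$.

Fix $\kappa_1\in(0,\kappa_0)$. Let $\mathcal A$ be the convolution Banach algebra of kernels $D\delta+f$, where $D\in\R^{p\times p}$ and $f:(0,\infty)\to\R^{p\times p}$, with norm
\begin{equation*}
\|D\delta+f\|_{\mathcal A}=|D|+\|\e^{\kappa_1\cdot}f\|_{L^1}+\|\e^{\kappa_1\cdot}f\|_{L^2}.
\end{equation*}

\begin{lem}\label{lem:delay}
There are kernels $g_\theta,a_\theta,b_\theta\in\mathcal A$ without atoms, and operators $K'_\theta\in\mathcal L(H,\R^p)$, all continuous in $\theta$, with the following properties.
\begin{enumerate}
\item The kernel $Q_\theta=\delta+a_\theta$ is invertible in $\mathcal A$, uniformly in $\theta$, and $b_\theta=0$ on $(0,\Delta)$.
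\item Along every solution of \eqref{eq:abstract}, the signal $\xi=K_\theta w-g_\theta*U$ satisfies $\xi(t)=K'_\theta w(t-\Delta)$ for $t\ge\Delta$, and
\begin{equation}\label{eq:identity}
U-K_\theta w=Q_\theta^{-1}*(U-\Lambda_\theta),\qquad \Lambda_\theta:=b_\theta*U+\xi+a_\theta*\xi .
\end{equation}
\end{enumerate}
\end{lem}
\begin{pf}
Apply the Riesz representation theorem to the map $\zeta\mapsto K_\theta w_{\theta,\zeta}(\Delta)$ on $Z_\Delta$. It gives $K'_\theta$ and $g_\theta\in L^2(0,\Delta;\R^{p\times p})$, continuous in $\theta$, such that
\begin{equation*}
K_\theta w(t)=K'_\theta w(t-\Delta)+\int_0^\Delta g_\theta(r)U(t-r)\,dr,\qquad t\ge\Delta .
\end{equation*}
Extend $g_\theta$ by zero. This proves the formula for $\xi$.

Choose $\omega>0$ so large that $\|\e^{-\omega\cdot}g_\theta\|_{L^1}\le1/2$ for all $\theta$. Let $\mathcal A'\supset\mathcal A$ be the algebra defined with the weight $\e^{-\omega r}$ in place of $\e^{\kappa_1r}$. By Young's inequality, the series $L_\theta=\sum_{j\ge1}g_\theta^{*j}/j$ converges in $\mathcal A'$, uniformly in $\theta$. It satisfies $\exp(L_\theta)*(\delta-g_\theta)=\delta$.

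The truncation $\ell_\theta=L_\theta\mathbf 1_{(0,\Delta)}$ belongs to $\mathcal A$ and is continuous in $\theta$. Define $Q_\theta=\exp(\ell_\theta)$, whose inverse in $\mathcal A$ is $\exp(-\ell_\theta)$. Kernels supported in $[\Delta,\infty)$ form a closed two-sided ideal of $\mathcal A'$. This ideal contains $\ell_\theta-L_\theta$, and hence $Q_\theta-\exp(L_\theta)$. Therefore
\begin{equation*}
b_\theta:=\delta-Q_\theta*(\delta-g_\theta)\in\mathcal A
\end{equation*}
is supported in $[\Delta,\infty)$. Finally, $U-K_\theta w=(\delta-g_\theta)*U-\xi$. Convolution with $Q_\theta$ gives \eqref{eq:identity}.
\end{pf}

\subsection{Approximation by a fixed filter}
The next lemma plays the role that universal approximation by neural operators plays in~\cite{ZAEY}. Here the approximating object is linear and does not receive $\theta$.

\begin{lem}\label{lem:approx}
Let $h>2\Delta$, and let $\theta\mapsto J_\theta\in\mathcal L(Z_h,\R^p)$ be continuous. Suppose that $J_\theta\zeta=0$ whenever both $w_{\theta,\zeta}$ and the input vanish on $[\Delta,h-\Delta]$. Then, for every $\epsilon>0$, there are $c_1,\dots,c_N\in Y_0$ and $k\in\mathcal C([0,h];\R^{p\times N})$ such that
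\begin{equation*}
\Big|J_\theta\zeta-\int_0^hk(r)y(h-r)\,dr\Big|\le\epsilon\|\zeta\|,\qquad y_i=\inner{c_i}{\mathcal Ow_{\theta,\zeta}},
\end{equation*}
for all $\theta\in\Theta$ and $\zeta\in Z_h$.
\end{lem}
\begin{pf}
We may treat one component at a time, so let $J_\theta$ be scalar. Identify $Z_h$ with its dual, so that $J\in\mathcal C(\Theta;Z_h)$. Let $\mathcal F\subset\mathcal C(\Theta;Z_h)$ be the linear span of the families of functionals
\begin{equation*}
\zeta\mapsto\int_0^hk(r)\inner{c}{\mathcal Ow_{\theta,\zeta}(h-r)}\,dr,\qquad k\in\mathcal C([0,h]),\quad c\in Y_0 .
\end{equation*}
By the Hahn--Banach theorem, it suffices to show that a continuous linear form that annihilates $\mathcal F$ also annihilates $J$.

Singer's theorem~\cite{Hensgen} identifies the dual of $\mathcal C(\Theta;Z_h)$ with the $Z_h$-valued Borel measures of bounded variation. Hilbert spaces have the Radon--Nikodym property. Thus every such form is $f\mapsto\int\inner{f_\theta}{\zeta_\theta}\,m(d\theta)$, with $m$ finite and positive and $\zeta_\theta$ bounded and Borel.

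If the form annihilates $\mathcal F$, then \eqref{eq:superposition} holds, since $k$ is arbitrary and $Y_0$ is dense. Assumption~\ref{assum:sep} gives $w_\theta=0$ on $[\Delta,h-\Delta]$ for almost every $\theta$. By \eqref{eq:abstract} and the injectivity of $B$, the corresponding input vanishes there too. Hence $J_\theta\zeta_\theta=0$ almost everywhere, and the form annihilates $J$.
\end{pf}

\subsection{Stability analysis}
\begin{thm}\label{thm:abstract}
Let Assumptions~\ref{assum:schedule} and~\ref{assum:sep} hold, and let $\kappa_1\in(0,\kappa_0)$. There are $c_1,\dots,c_N\in Y_0$, matrices $A_c,B_c,C_c$ with $A_c$ Hurwitz, and a constant $M$, all independent of $\theta$, such that \eqref{eq:abstract} with
\begin{equation}\label{eq:filter}
\dot z=A_cz+B_cy,\qquad U=C_cz,\qquad y_i=\inner{c_i}{\mathcal Ow},
\end{equation}
satisfies $\|(w(t),z(t))\|\le M\e^{-\kappa_1t}\|(w(0),z(0))\|$ for every $\theta\in\Theta$ and $t\ge0$.
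\end{thm}
\begin{pf}
For a signal $f$, write $[f]_t=\sup_{0\le s\le t}\e^{\kappa_1s}\|f(s)\|$. Then $[P*f]_t\le\|P\|_{\mathcal A}[f]_t$ for $P\in\mathcal A$. Put $X_t=[w]_t+[U]_t$. The constants $M_1,\dots,M_4$ below depend neither on $\theta$ nor on the controller.

\emph{Step 1: an estimate for an arbitrary continuous input.}
Let $e=U-K_\theta w$, so that $w$ solves the scheduled closed loop with additive input $e$. On an interval of length at most one, the response of that loop from the zero state is bounded by a constant times $\sup|e|$. This follows from admissibility and Gronwall's inequality, uniformly in $\theta$. Split $[0,t]$ into such intervals and apply Assumption~\ref{assum:schedule} to each contribution. Since $\sum_j\e^{-(\kappa_0-\kappa_1)j}<\infty$, we obtain $X_t\le M_1(\|w(0)\|+[e]_t)$. Identity \eqref{eq:identity} then yields
\begin{equation}\label{eq:iss}
X_t\le M_2\big(\|w(0)\|+[U-\Lambda_\theta]_t\big).
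\end{equation}

\emph{Step 2: truncation of the memory.}
Let $\epsilon>0$, to be fixed in Step~4. The kernels $a_\theta,b_\theta$ range over compact subsets of $\mathcal A$. Hence there is $R>\Delta$ such that their restrictions to $(R,\infty)$ have norm at most $\epsilon$ for all $\theta$. Put $h=R+2\Delta$ and, for $t\ge h$,
\begin{equation*}
\Lambda^R_\theta(t)=\int_\Delta^Rb_\theta(r)U(t-r)\,dr+K'_\theta w(t-\Delta)+\int_0^Ra_\theta(r)K'_\theta w(t-r-\Delta)\,dr .
\end{equation*}
Lemma~\ref{lem:delay} gives
\begin{equation}\label{eq:err1}
\e^{\kappa_1t}|\Lambda_\theta(t)-\Lambda_\theta^R(t)|\le\epsilon\big([U]_t+[\xi]_t\big)\le M_3\epsilon X_t,\qquad t\ge h .
\end{equation}

\emph{Step 3: construction of the controller.}
Let $\zeta^t=(w(t-h),U(t-h+\cdot))\in Z_h$. Then $\Lambda_\theta^R(t)=J_\theta\zeta^t$ for an operator $J_\theta$ that is independent of $t$ and continuous in $\theta$. It involves $(w,U)$ only on $[t-h+\Delta,t-\Delta]$, so Lemma~\ref{lem:approx} applies. We use that lemma with accuracy $\epsilon\e^{-\kappa_1h}/(1+\sqrt h)$ and extend $k$ by zero. This gives sensors and a kernel, independent of $\theta$, with
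\begin{equation}\label{eq:err2}
\e^{\kappa_1t}|\Lambda_\theta^R(t)-(k*y)(t)|\le\epsilon X_t,\qquad t\ge h .
\end{equation}

Fix $\alpha>\kappa_1$. The functions $r^j\e^{-\alpha r}$, $j\ge0$, span a dense subspace of $L^1((0,\infty),\e^{\kappa_1r}dr)$. Indeed, an annihilator has a Laplace transform that is holomorphic on $\re s>\kappa_1$ and vanishes to infinite order at $\alpha$, so it is zero. We can thus choose a matrix polynomial times $\e^{-\alpha r}$, denoted $\tilde k$, so close to $k$ that
\begin{equation}\label{eq:err3}
[(\tilde k-k)*y]_t\le\epsilon[w]_t .
\end{equation}
Write $\tilde k(r)=C_c\e^{A_cr}B_c$, where $-\alpha$ is the only eigenvalue of $A_c$. This defines \eqref{eq:filter}.

\emph{Step 4: the closed loop.}
Let $X^0=\|(w(0),z(0))\|$. In closed loop, $U=\tilde k*y+C_c\e^{A_ct}z(0)$ is continuous. On $[0,h]$, the signals $w$, $U$ and $\Lambda_\theta$ are bounded by a constant times $X^0$, uniformly in $\theta$. For later times we add \eqref{eq:err1}--\eqref{eq:err3}. With $M_4=M_3+2$, the result is
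\begin{equation*}
[U-\Lambda_\theta]_t\le M_4\epsilon X_t+C_\epsilon X^0,\qquad t\ge0,
\end{equation*}
where $C_\epsilon$ depends on the controller but not on $t$ or $\theta$. Fix $\epsilon=1/(2M_2M_4)$. Since $X_t$ is finite, \eqref{eq:iss} gives $X_t\le2M_2(1+C_\epsilon)X^0$ for all $t$. This is the required bound on $w$. The bound on $z$ follows from \eqref{eq:filter}, because $\alpha>\kappa_1$.
\end{pf}

\begin{rem}
The schedule $K_\theta$ is used only in the design. It may be the exact backstepping gain, or any continuous neural approximation that satisfies Assumption~\ref{assum:schedule}. Online, only \eqref{eq:filter} is evaluated.
\end{rem}

\section{System (1)--(4) under time-invariant control}\label{sec:hyp}
\subsection{Affine families}
Let $\sigma_0,\dots,\sigma_d\in\mathcal C^1([0,1])^2$. For $\theta\in\R^d$ and compact $\Theta\subset\R^d$, put
\begin{equation}\label{eq:affine}
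\sigma_\theta=\sigma_0+\sum_{j=1}^d\theta_j\sigma_j,\qquad\mathcal S_\Theta=\{\sigma_\theta:\theta\in\Theta\}.
\end{equation}
We call $f_1,\dots,f_d\in\mathcal C^1([0,1])$ \emph{roughly independent on $I$} if, for a dense set of points $x_0\in I$, no nontrivial linear combination of them is twice differentiable at $x_0$.

\begin{thm}\label{thm:affine}
Let $I\subset(0,1)$ be a nonempty open interval. Suppose that one of the following conditions holds.
\begin{itemize}
\item[(a)] $d=1$, and the polynomial $\theta\mapsto\sigma_\theta^+(x_0)\sigma_\theta^-(x_0)$ is nonconstant for some $x_0\in I$.
\item[(b)] $\sigma_1^+,\dots,\sigma_d^+$ are roughly independent on $I$, and so are $\sigma_1^-,\dots,\sigma_d^-$.
\end{itemize}
Then, for every compact $\Theta\subset\R^d$ and every $\kappa\in(0,\kappa_*)$, there is a stable filter on $I$ that stabilizes $\mathcal S_\Theta$ at rate $\kappa$.
\end{thm}
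\begin{pf}
Choose $\kappa<\kappa_1<\kappa_0<\kappa_*$. Proposition~\ref{prop:bs} gives Assumption~\ref{assum:schedule}. By Theorem~\ref{thm:abstract} and Lemma~\ref{lem:slow}, it remains to verify Assumption~\ref{assum:sep}. We take $\Delta$ from Lemma~\ref{lem:side}, with $\Gamma=\operatorname{diag}(\lambda,-\mu)$.

\emph{Step 1: reduction to moments.}
Let $m$ and $w_\theta$ satisfy \eqref{eq:superposition}. For a polynomial $f$, define
\begin{equation*}
w^f=(u^f,v^f)=\int_\Theta f(\theta)w_\theta\,m(d\theta)\in\mathcal C([0,h];H).
\end{equation*}
In distributions on $(0,h)\times(0,1)$,
\begin{align}
\partial_tu^f+\lambda\partial_xu^f&=\sigma_0^+v^f+\sum_{j=1}^d\sigma_j^+v^{\theta_jf},\label{eq:mom1}\\
\partial_tv^f-\mu\partial_xv^f&=\sigma_0^-u^f+\sum_{j=1}^d\sigma_j^-u^{\theta_jf}.\label{eq:mom2}
\end{align}
The inputs do not appear in these equations. We will find a nonempty open interval $I'\subset I$ such that, on $\Omega=(0,h)\times I'$,
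\begin{equation}\label{eq:induction}
w^f=0\quad\Longrightarrow\quad w^{\theta_jf}=0\ \text{ for all }j.
\end{equation}

Suppose this is done. By \eqref{eq:superposition}, $w^1=0$ on $\Omega$, so $w^f=0$ on $\Omega$ for every polynomial $f$. For $\chi\in L^2(\Omega)^2$, the bounded function $\theta\mapsto\inner{\chi}{w_\theta}$ is then orthogonal in $L^2(m)$ to all polynomials. It vanishes $m$-almost everywhere by the Stone--Weierstrass theorem. Letting $\chi$ run through a countable dense set, we get $w_\theta=0$ on $\Omega$ for almost every $\theta$. Lemma~\ref{lem:side} now gives Assumption~\ref{assum:sep}.

\emph{Step 2: proof of \eqref{eq:induction} under (a).}
If $\sigma_1^+\sigma_1^-$ is nonzero somewhere in $I$, choose $I'$ on which it does not vanish. When $w^f=0$ on $\Omega$, equations \eqref{eq:mom1}--\eqref{eq:mom2} give $\sigma_1^+v^{\theta f}=\sigma_1^-u^{\theta f}=0$ there, as required.

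Otherwise $\sigma_1^+\sigma_1^-\equiv0$ on $I$, and (a) says that $\sigma_0^+\sigma_1^-+\sigma_1^+\sigma_0^-$ is nonzero at $x_0$. Suppose that the first term is nonzero; the other case follows by exchanging the two equations. Choose $I'$ on which $\sigma_0^+\sigma_1^-$ does not vanish. Then $\sigma_1^+=0$ on $I'$. If $w^f=0$ on $\Omega$, equation \eqref{eq:mom2} gives $u^{\theta f}=0$. Equation \eqref{eq:mom1} for the polynomial $\theta f$ then gives $\sigma_0^+v^{\theta f}=0$.

\emph{Step 3: proof of \eqref{eq:induction} under (b).}
Take $I'=I$. Mollification in time preserves \eqref{eq:mom1}--\eqref{eq:mom2} on a slightly shorter time interval. It therefore suffices to treat moments that are smooth in $t$ with values in $H$.

Solve \eqref{eq:mom1}--\eqref{eq:mom2} for the spatial derivatives, for all polynomials and all time derivatives at once. This shows first that the moments and their time derivatives belong to $H^1(0,1)$, and next that they belong to $\mathcal C^1([0,1])$. Since the coefficients are $\mathcal C^1$, a third application shows that they belong to $\mathcal C^2([0,1])$.

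Suppose that $w^f=0$ on $\Omega$. Fix $t$ and put $V_j=v^{\theta_jf}(t,\cdot)$. Equation \eqref{eq:mom1} gives $\sum_j\sigma_j^+V_j=0$ on $I$. For $x_0,x\in I$, it follows that
\begin{equation*}
\frac{d}{dx}\sum_jV_j(x_0)\sigma_j^+(x)=-\sum_j(\sigma_j^+)'(x)\big(V_j(x)-V_j(x_0)\big)-\sum_j\sigma_j^+(x)V_j'(x).
\end{equation*}
Each term of the first sum on the right is a continuous function times a differentiable function that vanishes at $x_0$. It is therefore differentiable at $x_0$. The second sum is $\mathcal C^1$. Hence $\sum_jV_j(x_0)\sigma_j^+$ is twice differentiable at $x_0$.

Rough independence forces all $V_j(x_0)$ to vanish for a dense set of $x_0$, and so on all of $I$ by continuity. The same argument with \eqref{eq:mom2} gives $u^{\theta_jf}=0$.
\end{pf}

\begin{rem}
Steps~1 and~2 extend to $\partial_tw+\Gamma\partial_xw=(\Sigma_0+\theta\Sigma_1)w$ with any number of components and coefficients as in Lemma~\ref{lem:side}. If $\Sigma_1$ is invertible at one point of $I$, then near that point $w^f=0$ implies $\Sigma_1w^{\theta f}=0$, which is \eqref{eq:induction}. Theorem~\ref{thm:abstract} thus applies to every such boundary control system of the form \eqref{eq:abstract} that has a schedule as in Assumption~\ref{assum:schedule}.
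\end{rem}

\subsection{Generic families}
\begin{thm}\label{thm:generic}
\begin{itemize}
\item[(i)] Let $\sigma_0,\dots,\sigma_d\in\mathcal C^1([0,1])^2$ and $\epsilon>0$ be arbitrary. For $j\ge1$, replace $\sigma_j^\pm(x)$ by $\sigma_j^\pm(x)+\epsilon\int_0^xW_j^\pm(\xi)\,d\xi$, where the $W_j^\pm$ are independent standard Brownian motions. Almost surely, the conclusion of Theorem~\ref{thm:affine} holds for the perturbed family, for all $I$, $\Theta$ and $\kappa$ simultaneously.
\item[(ii)] Let $\Theta$ be any compact metric space, let $I\subset(0,1)$ be a nonempty open interval, and let $\kappa\in(0,\kappa_*)$. There is an open and dense subset of $\mathcal C(\Theta;\mathcal C^1([0,1])^2)$ such that the range of each of its elements is stabilized at rate $\kappa$ by a stable filter on $I$.
\end{itemize}
\end{thm}
\begin{pf}
\emph{Step 1: proof of (i).}
We verify condition (b) with a standard bound on a randomly perturbed matrix; compare~\cite{SST}. Fix a sign and a rational $x_0\in(0,1)$. Let $\Xi(x)\in\R^d$ be the vector of first derivatives of the perturbed profiles with that sign. For small $\eta>0$, let $P_\eta$ be the $d\times d$ matrix with columns
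\begin{equation*}
\Xi(x_0+i\eta)-\Xi(x_0+(i-1)\eta),\qquad 1\le i\le d .
\end{equation*}
These columns are independent Gaussian vectors with covariance $\epsilon^2\eta$ times the identity.

Condition on all columns but one, and project the remaining column on a unit vector orthogonal to the others. The projection has density at most $(2\pi\epsilon^2\eta)^{-1/2}$. So the probability that some column lies within $\eta^{3/4}$ of the span of the others is at most $d\eta^{1/4}/\epsilon$. Outside this event, $P_\eta$ is invertible and each row of its inverse has norm at most $\eta^{-3/4}$. Consequently
\begin{equation*}
|P_\eta^\top c|\ge d^{-1/2}\eta^{3/4}|c|\qquad\text{for all }c\in\R^d .
\end{equation*}
By the Borel--Cantelli lemma, this holds almost surely for all small $\eta$ of the form $2^{-j}$. If $c\cdot\Xi$ is differentiable at $x_0$, then $|P_\eta^\top c|=O(\eta)$, and hence $c=0$. There are countably many choices of $x_0$ and of the sign. Thus (b) holds almost surely on every $I$.

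\emph{Step 2: proof of (ii).}
A partition of unity approximates any continuous family, uniformly in $\mathcal C^1$, by one of the form $\theta\mapsto\sum_{j=1}^dp_j(\theta)\sigma_j$, with $p_j\ge0$ and $\sum_jp_j=1$. By Step~1, an arbitrarily small change of the $\sigma_j$ makes (b) hold. The range of the resulting family is a compact subset of an affine family \eqref{eq:affine}. By Theorem~\ref{thm:affine}, it is stabilized at rate $\kappa$ by a stable filter on $I$, with some constant $l_\sigma$. By Definition~\ref{def:stab}, the same filter works, with constant $l_\sigma/2$, for every family within distance $l_\sigma/2$ of this one. The union of these open neighborhoods is open and dense.
\end{pf}

\begin{rem}
Roughness is only a tool here. Once $\Theta$ and the controller are fixed, the profiles in (i) may be replaced by sufficiently close polynomials, because Assumption~\ref{assum:slow} allows a small error.
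\end{rem}

\subsection{An obstruction and the analytic classification}
Genericity cannot be omitted. The next proof adapts the conformal mapping method of~\cite{KT} to controllers with arbitrary interior sensors.

\begin{thm}\label{thm:obstruction}
Let $d=1$, $\sigma_0^+=\sigma_1^+\equiv0$ and $\sigma_1^-\not\equiv0$. There is $M^*<\infty$ such that, for every LTI controller \eqref{eq:controller}, the frozen closed loop has an exponentially growing solution for some $\theta\in[-M^*,M^*]$.
\end{thm}
\begin{pf}
Suppose not. Then, for each integer $M\ge1$, some controller allows no exponentially growing solution for $|\theta|\le M$. Put
\begin{equation*}
\psi=\phi_1+\phi_2,\qquad\tau=\phi_2(1),\qquad x_*=\inf\{x:\sigma_1^-(x)\ne0\},\qquad\beta=\tau+\phi_1(x_*).
\end{equation*}
Since $x_*<1$, we have $\beta>\psi(x_*)$.

\emph{Step 1: the characteristic function.}
For $s\in\mathbb C$ and $j=0,1$, define
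\begin{equation*}
G_j(s,x)=q\int_0^x\frac{\sigma_j^-(\xi)}{\mu(\xi)}\e^{-s\psi(\xi)}d\xi,\qquad
\Phi_u=q\e^{-s\phi_1(x)},\qquad
\Phi_v=\e^{s\phi_2(x)}\big(1-G_0(s,x)-\theta G_1(s,x)\big).
\end{equation*}
Then $\e^{st}(\Phi_u,\Phi_v)$ solves \eqref{eq:sys1}--\eqref{eq:sys3}. For the $M$th controller, let $\hat y$ be the vector of sensor readings of $(\Phi_u,\Phi_v)$, and set
\begin{equation*}
F(s,\theta)=\e^{-s\tau}\det\begin{pmatrix}s\,\mathrm{Id}-A_c&-B_c\hat y\\-C_c&\Phi_v(1)-(\rho+\rho_c)\Phi_u(1)-D_c\hat y\end{pmatrix}.
\end{equation*}
Only the last column depends on $\theta$, and it does so affinely. Thus $F=F_0(s)-\theta F_1(s)$, where $F_0,F_1$ are entire and real on the real axis.

A zero of $F$ gives a nonzero closed-loop solution proportional to $\e^{st}$. Hence $F\ne0$ for $\re s>0$ and $|\theta|\le M$. It follows that $R_M=F_1/F_0$ is holomorphic on $\re s>0$ and takes no real value of modulus at least $1/M$. In particular,
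\begin{equation}\label{eq:realaxis}
|R_M(s)|<1/M\qquad\text{for real }s>0 .
\end{equation}

\emph{Step 2: the part that no controller can change.}
In this step $\re s$ is large, the estimates are uniform in $\operatorname{Im}s$, and the constants may depend on the controller. Define $k_u,k_v$ by
\begin{equation*}
(k_u,k_v)(s,\cdot)=\sum_i\big(D_c+C_c(s\,\mathrm{Id}-A_c)^{-1}B_c\big)_i\,c_i .
\end{equation*}
They are bounded in $L^2(0,1)$. Put $G=G_0+\theta G_1$ and $P(s)=1-\int_0^1k_v\e^{-s(\tau-\phi_2(x))}dx$. The Schur complement formula gives
\begin{align*}
\frac{F(s,\theta)}{\det(s\,\mathrm{Id}-A_c)}={}&P(s)\big(1-G(s,1)\big)-(\rho+\rho_c)q\e^{-sT}-\e^{-s\tau}\int_0^1k_u\Phi_u\,dx\\
&-\int_0^1k_v\e^{-s(\tau-\phi_2(x))}\big(G(s,1)-G(s,x)\big)dx .
\end{align*}
We have
\begin{equation*}
G_0(s,1)-G_0(s,x)=O\big(\e^{-\psi(x)\re s}\big),\qquad
G_1(s,1)-G_1(s,x)=O\big(\e^{-\psi(\max\{x,x_*\})\re s}\big).
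\end{equation*}
Moreover, $\tau-\phi_2(x)+\psi(x)\ge\tau$ and $\tau-\phi_2(x)+\psi(\max\{x,x_*\})\ge\beta$. Therefore
\begin{equation*}
R_M(s)=\frac{P(s)G_1(s,1)+O(\e^{-\beta\re s})}{P(s)(1-G_0(s,1))+O(\e^{-\tau\re s})}.
\end{equation*}
As $\re s\to\infty$, we have $P\to1$ and $G_j(s,1)\to0$. Also $G_1(s,1)=O(\e^{-\psi(x_*)\re s})$, and $\tau+\psi(x_*)\ge\beta$. We conclude that
\begin{equation}\label{eq:asymptotic}
R_M(s)=\frac{G_1(s,1)}{1-G_0(s,1)}+O\big(\e^{-\beta\re s}\big).
\end{equation}
The leading term is the same for all controllers.

\emph{Step 3: comparison of two controllers.}
The function $\Psi(\nu)=\nu/(1+\sqrt{1-\nu^2})$ maps $\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$ conformally onto the unit disc, with $\Psi(0)=0$. Hence $f_M=\Psi\circ R_M$ is holomorphic and bounded by one on $\re s>0$. By \eqref{eq:asymptotic}, $\e^{\beta s}(f_1-f_M)$ is bounded on this half-plane. The Phragm\'en--Lindel\"of principle gives a bound that no longer depends on the controllers:
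\begin{equation*}
|f_1(s)-f_M(s)|\le2\e^{-\beta\re s},\qquad\re s>0 .
\end{equation*}
By \eqref{eq:realaxis} and Vitali's theorem, $f_M\to0$ throughout the half-plane as $M\to\infty$. So $|f_1(s)|\le2\e^{-\beta\re s}$.

Now \eqref{eq:asymptotic} with $M=1$ shows that $\e^{\beta s}G_1(s,1)$ is bounded on a right half-plane. In the variable $r=\psi(x)$, the function $G_1(\cdot,1)$ is the Laplace transform of $q\sigma_1^-/(\mu\psi')$. By the Paley--Wiener theorem, $\sigma_1^-$ vanishes wherever $\psi(x)<\beta$. Since $\beta>\psi(x_*)$, this contradicts the definition of $x_*$.
\end{pf}

\begin{cor}\label{cor:analytic}
Let $d=1$, and let $\sigma_0,\sigma_1$ be real analytic on $[0,1]$. The following statements are equivalent.
\begin{enumerate}
\item For every $M>0$, some LTI controller \eqref{eq:controller} stabilizes $\mathcal S_{[-M,M]}$.
\item Either $\sigma_1^-\equiv0$, or $\sigma_0^+$ and $\sigma_1^+$ are not both identically zero.
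\end{enumerate}
\end{cor}
\begin{pf}
Theorem~\ref{thm:obstruction} shows that 1) implies 2). Assume 2). If $\sigma_\theta^+\sigma_\theta^-$ depends on $\theta$ somewhere, apply Theorem~\ref{thm:affine}(a). Otherwise
\begin{equation*}
\sigma_1^+\sigma_1^-\equiv0,\qquad\sigma_0^+\sigma_1^-+\sigma_1^+\sigma_0^-\equiv0 .
\end{equation*}
If $\sigma_1^-\not\equiv0$, analyticity would give $\sigma_1^+\equiv\sigma_0^+\equiv0$, contrary to 2). So $\sigma_1^-\equiv0$, and then $\sigma_1^+\equiv0$ or $\sigma_0^-\equiv0$.

In the first case the family is a single plant. With $\Theta$ a single point, Assumption~\ref{assum:sep} reduces to Lemma~\ref{lem:side}, and Theorem~\ref{thm:abstract} applies. In the second case $\sigma_\theta^-\equiv0$. The law $U=-\rho u(t,1)$ then brings every frozen plant to zero in time $T$, with a bound that is uniform for $|\theta|\le M$. Lemma~\ref{lem:slow} completes both cases.
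\end{pf}

\section{Examples}\label{sec:examples}
\emph{One constant parameter.}
Let $\lambda=\mu=q=1$, $\rho=0$ and $\sigma^+=\sigma^-=\theta$. The open loop is unstable for $\theta<-\pi$ \cite[Remark~1.3]{CHOS}. Condition (a) holds on every interval, and $\kappa_*=\infty$. Thus, for any $M$, any decay rate and any sensor interval, one stable filter works for all sufficiently slow $\theta(t)\in[-M,M]$. The filters behind Lemma~\ref{lem:approx} can be seen directly. For a smooth test function $\chi$ supported in $(0,h)\times I$ and any polynomial $f$, every frozen trajectory satisfies
\begin{equation*}
\inner{f(\mathcal D^*)\chi}{w}=f(\theta)\inner{\chi}{w},
\end{equation*}
where $\mathcal D^*$ is the formal adjoint of the operator in the Introduction. The filter on the left does not contain $\theta$.

\emph{Two constant parameters.}
The family of all constant couplings with $|\sigma^\pm|\le M$ contains the segment $\sigma^+=0$. For large $M$, Theorem~\ref{thm:obstruction} rules out every controller \eqref{eq:controller}. By Theorem~\ref{thm:generic}(i), an arbitrarily small perturbation of its two directions removes this obstruction.

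\emph{The simulated plant of~\cite{ZAEY}.}
Its couplings lie in the family $\sigma^+=2+\theta_1x$, $\sigma^-=\theta_2+2/\cosh^2(5x)$. Corollary~\ref{cor:analytic} covers every line segment in the $(\theta_1,\theta_2)$-plane. Theorem~\ref{thm:generic}(i) covers every compact set of parameters after an arbitrarily small perturbation of the profiles. We do not know whether the unperturbed family admits one LTI controller on every rectangle.

\section{Conclusion}\label{sec:conclusion}
For generic compact families of couplings in \eqref{eq:sys1}--\eqref{eq:sys4}, exponential stability under sufficiently slow variation needs no gain updates and no measurement of the couplings. One stable finite-dimensional filter of interior measurements achieves any rate below that of the backstepping target system. Among real-analytic affine families with one parameter, the margin attainable by controllers \eqref{eq:controller} is finite exactly when $\sigma^+$ vanishes identically and $\sigma^-$ depends on the parameter.

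These are existence results. We have not bounded the number of sensors, the controller order, the noise amplification or the admissible rate $l_\sigma$, and a scheduled controller may be much better in each respect. Quantifying that difference remains open, as does the classification of analytic families with several parameters.

\end{document}
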